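\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ov}{\operatorname{ov}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\begin{document}

\title[Block recovery with adaptive fields]{Recovery in block spin Ising models with adaptively chosen fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many observations are needed to find the two hidden blocks of the Ising block model on $N$ sites, if the observer may apply external fields that depend on earlier observations. For exact recovery we determine the order of this number in all temperature regimes and for every number $R\le\log N$ of rounds. L\"owe and Schubert found the rates $N\log N$ and $\sqrt N\log N$ on the two halves of the critical line. These turn out to be the first terms of two very different sequences, in which $N$ has the exponents $1/R$ and $1/(2^{R+1}-2)$, respectively. If the field may be changed after every observation, then on the second half the best achievable overlap with the true blocks passes from nearly $0$ to nearly $1$ at $\log_2\log N+O(1)$ observations. On the first half, order $\log N$ observations are needed. We also find the crossover between these two laws.
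\end{abstract}

\maketitle

\section{Introduction}

Berthet, Rigollet and Srivastava \cite{BRS} asked how many independent observations of a Curie--Weiss model with two hidden blocks are needed to find the blocks. They answered this question away from the critical line, and L\"owe and Schubert \cite{LS} treated the critical line itself. The model comes from statistical physics, see e.g.~\cite{GC}. For more than two blocks, fluctuations are studied in \cite{KLSS} and recovery in \cite{BMPT}.

To describe the model, let $N$ be even. We encode a set $S\subset\{1,\dots,N\}$ of size $N/2$ by the vector $r=\mathbf 1_S-\mathbf 1_{S^c}$, which belongs to
$$\B:=\Big\{r\in\{-1,+1\}^N:\ \sum_i r_i=0\Big\}.$$
Spins in the same block interact with strength $\beta$ and spins in different blocks with strength $\alpha$. As in \cite{LS} we always assume $|\alpha|\le\beta$ and $\alpha<\beta$. With
$$\kappa:=\frac{\beta+\alpha}2\ge0\qquad\mbox{and}\qquad \eta:=\frac{\beta-\alpha}2>0,$$
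the Gibbs measure in an external field $h\in\R^N$ is
\begin{equation}\label{gibbs}
\mu_{r,h}(\sigma)\propto\exp\Big(\frac{\kappa}{2N}\langle\mathbf 1,\sigma\rangle^2+\frac{\eta}{2N}\langle r,\sigma\rangle^2+\langle h,\sigma\rangle\Big),\qquad\sigma\in\{-1,+1\}^N.
\end{equation}
The critical line is $|\alpha|+\beta=2$, i.e.~$\max(\kappa,\eta)=1$. For $h=0$ the following is known.

\begin{theorem}\label{passive}(cf.~\cite[Corollary 4.6]{BRS} and \cite[Theorem 1.3]{LS})
There are a constant $C=C(\alpha,\beta)$ and an algorithm that finds $\{S,S^c\}$ with probability $1-\delta$ from $n$ independent observations of $\mu_{r,0}$, provided that
\begin{enumerate}
\item[(a)] $n\ge CN\log(N/\delta)$, if $\alpha>0$ or $|\alpha|+\beta<2$,
\item[(b)] $n\ge C\sqrt N\log(N/\delta)$, if $\alpha<0$ and $|\alpha|+\beta=2$,
\item[(c)] $n\ge C\log(N/\delta)$, if $\alpha\le0$ and $|\alpha|+\beta>2$.
\end{enumerate}
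\end{theorem}

The gain in (b) comes from the large spontaneous fluctuations of a critical system. A critical system also responds very strongly to a small field. It is therefore natural to ask what the critical line is worth to an observer who may apply one. The difficulty is that the system is sensitive only to the component of the field along $r$, which the observer does not know. The other components move it away from criticality.

A \emph{strategy with $R$ rounds and $n$ observations} fixes numbers $n_1+\dots+n_R=n$. In round $j$ it chooses $n_j$ fields, using the results of the earlier rounds and private randomness. For each of these fields $h$ it receives one independent observation of $\mu_{r,h}$. In the end it returns $\hat r\in\{-1,+1\}^N$. The parameters $\alpha,\beta$ are known. Let $n^*_R(N,\delta)$ be the smallest $n$ for which such a strategy achieves $\P(\hat r=\pm r)\ge1-\delta$ for every $r\in\B$. Our first result is:

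\begin{theorem}\label{exact}
Define $\Psi_R(N)$ as follows.
\begin{enumerate}
\item[(a)] If $\alpha>0$ or $|\alpha|+\beta<2$, let
$$\Psi_R(N):=R\,(N\log N)^{1/R}.$$
\item[(b)] If $\alpha\le0$ and $|\alpha|+\beta=2$, let
$$\Psi_R(N):=\log N+\sqrt{\log N}\,(N\log N)^{1/(2^{R+1}-2)}.$$
\item[(c)] If $\alpha\le0$ and $|\alpha|+\beta>2$, let $\Psi_R(N):=\log N$.
\end{enumerate}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for $0<\delta\le\frac12$, $N\ge N_0(\alpha,\beta,\delta)$ and all $1\le R\le\log N$,
$$c\,\Psi_R(N)\le n^*_R(N,\delta)\le C\,\Psi_R(N)\log(1/\delta).$$
The upper bound is attained in polynomial time with fields $h\in[-1,1]^N$.
\end{theorem}

\begin{rem}
For $R=1$ these are the rates of Theorem \ref{passive}, so fields chosen in advance do not improve them. In case (b), which includes the point $(\alpha,\beta)=(0,2)$, the first three rates are
$$N^{1/2}\log N,\qquad N^{1/6}(\log N)^{2/3},\qquad N^{1/14}(\log N)^{4/7}.$$
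The optimal order $\log N$ is reached after $\log_2(\log N/\log\log N)+O(1)$ rounds in case (b). In case (a) this takes order $\log N$ rounds.
\end{rem}

The difference is sharper if a small fraction of errors is tolerated. Write $\ov(u):=\langle u,r\rangle/N$ for the overlap of $u$ with $r$. For $\omega\in(0,1)$ let $\bar n(N,\omega)$ be the smallest $n$ for which a strategy with $n$ observations, and any number of rounds, achieves $\E|\ov(\hat r)|\ge\omega$ when $r$ is uniform on $\B$.

\begin{theorem}\label{partial}
Fix $\omega\in(0,1)$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha>0$ or $|\alpha|+\beta<2$, then $\bar n(N,\omega)$ is of order $\log N$.
\item[(b)] If $\alpha\le0$ and $|\alpha|+\beta=2$, then
$$\bar n(N,\omega)=\log_2\log N+O(1).$$
\item[(c)] More generally, let $\alpha,\beta$ depend on $N$, with $|\alpha|+\beta\le2$ and $\tau:=1-\eta\to0$. Put $L:=-\log(\tau+N^{-1/2})$. Then
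$$\bar n(N,\omega)=\frac{\log N}{L}+\log_2L+O\Big(1+\frac{\log N}{L^2}\Big).$$
\end{enumerate}
The implied constants in (b) and (c) depend only on $\omega$.
\end{theorem}

\begin{rem}
Since $\omega$ only enters the error term, (b) describes a threshold of bounded width. By (c), this law persists for $0\le\tau\le N^{-\gamma}$ with any fixed $\gamma>0$, far outside the critical window $\tau=O(N^{-1/2})$ of the fluctuations. On the half of the critical line with $\alpha>0$ we have $\tau=\alpha$, so (c) also describes how the two halves are joined.
\end{rem}

\begin{rem}\label{general}
For $|\alpha|+\beta\le2$ all lower bounds remain true, with the same proofs, if the observer may replace $\langle h,\sigma\rangle$ in \eqref{gibbs} by an arbitrary function of $\sigma$. Thus pinning spins, adding couplings or conditioning on events cannot improve on these rates.
\end{rem}

Adaptive fields were proposed as a tool for learning spin networks by Jiang, Sivak and Thomson \cite{JST}. They study the Fisher information in examples, run simulations, and leave sample complexity bounds as a topic for future work. Other forms of active learning have been considered for Ising dynamics \cite{DLVM} and for stochastic block models \cite{GEAO,BMOT}. We know of no earlier result on the question above.

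Our algorithm is a relative of the noisy power method \cite{HP}. Our lower bounds limit the information gained in one round by the information already available. This idea is taken from work on adaptive sensing, eigenvector computation and bandits \cite{PW,SER,KW,RHJR}, and the geometric growth behind case (a) resembles that in \cite{SER,KW}. Doubly exponential progress occurs, for other reasons, in sparse recovery \cite{IPW} and in batched bandits \cite{PRCS}.

What is new here is a pair of matching estimates for the response of the Ising block model. To see what to expect, apply the field $\epsilon u$, where $u\in\B$ has overlap $\rho$. Near $\eta=1$ the mean-field equation for $y\approx\ov(\sigma)$ reads
$$(\tau+\epsilon^2)\,y+y^3/3\approx\epsilon\rho .$$
The best choice is $\epsilon\approx\sqrt{\tau+\rho}$, and it gives $y\approx\rho/\sqrt{\tau+\rho}$. So one observation multiplies the overlap by a constant when $\tau>0$ is fixed, and takes its square root when $\tau=0$.

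In Section 2 we describe the recovery procedure and reduce both the upper and the lower bounds to estimates on the response. These estimates are proved in Section 3. Sections 4 and 5 contain the proofs of Theorems \ref{exact} and \ref{partial}. Of Theorem \ref{passive} we only use part (c).

Throughout, $N$ is large. The positive constants $c,C$ may change from line to line and never depend on $N$, $R$, the fields or the strategy.

\section{The strategy for block recovery with a field}

Fix $r,u\in\B$ and $\epsilon\in[0,1]$, and let $G_\pm:=\{i:u_i=\pm1\}$. Since both vectors are balanced,
\begin{equation}\label{classes}
|\{i:u_i=a,\ r_i=a'\}|=\frac N4\big(1+aa'\ov(u)\big),\qquad a,a'\in\{-1,+1\}.
\end{equation}
For $\rho>0$ we call $u$ \emph{$\rho$-good} if $\rho\le\ov(u)\le\frac34$.

As in \cite{LS}, the analysis uses the Hubbard--Stratonovich transform. For $\sigma$ with law $\mu_{r,\epsilon u}$ and independent standard Gaussians $Z_1,Z_2$ put
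$$x:=\frac\kappa N\langle\mathbf 1,\sigma\rangle+\sqrt{\frac\kappa N}\,Z_1,\qquad y:=\frac\eta N\langle r,\sigma\rangle+\sqrt{\frac\eta N}\,Z_2 .$$
In the joint density of $(\sigma,x,y)$ the terms quadratic in $\sigma$ cancel. Hence, given $(x,y)$, the spins are independent with means $\tanh(x+yr_i+\epsilon u_i)$. Writing $\ell:=\log\cosh$, the density of $(x,y)$ is proportional to $e^{-N\Phi}$, where
\begin{equation}\label{Phi}
\Phi(x,y):=\frac{x^2}{2\kappa}+\frac{y^2}{2\eta}-\frac1N\sum_i\ell(x+yr_i+\epsilon u_i).
\end{equation}
If $\kappa=0$, then $x=0$ and the first term is omitted. Within $G_\pm$ the conditional means of the spins in $S$ and in $S^c$ differ by $2\xi^\pm$, where
$$\xi^\pm:=\tfrac12\big(\tanh(x\pm\epsilon+y)-\tanh(x\pm\epsilon-y)\big).$$
We say that the field $\epsilon u$ has \emph{signal $b\in(0,1]$ with defect $\theta$} if
$$\E(b-\xi^\pm)_+\le\theta b\qquad\mbox{for both signs.}$$

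Each of the procedures below takes $k$ observations $\sigma^{(1)},\dots,\sigma^{(k)}$ in the field $\epsilon u$. We write $x_t,y_t,\xi_t^\pm$ for the associated variables. They only appear in the analysis.

The first procedure, \emph{voting}, improves $u$. Let $k$ be odd. Split each of $G_+$ and $G_-$ uniformly at random into pairs. If one site of each is left over, these two sites keep their values. For a pair $(i,j)$, let the vote $v_t$ be $\sigma_i^{(t)}$ if $\sigma_i^{(t)}\ne\sigma_j^{(t)}$, and an independent fair sign otherwise. Set $u_i'=-u_j':=\operatorname{sgn}\sum_tv_t$. This defines $u'\in\B$.

Let $M_k(b_1,\dots,b_k)$ be the expected sign of a sum of independent signs with means $b_1,\dots,b_k$, and put $M^\pm:=M_k(\xi^\pm_1,\dots,\xi^\pm_k)$.

\begin{prop}\label{voting}
There are absolute constants $c\le\frac14$ and $C$ with the following properties. We always have
\begin{equation}\label{voteid}
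\ov(u')=\frac{1-\ov(u)^2}4\,(M^++M^-)+\zeta,\qquad\E\zeta^2\le\frac CN .
\end{equation}
If $|\ov(u)|\le\frac34$, the field has signal $b$ with defect $\theta$, and $0<\rho'\le c\min(1,\sqrt k\,b)$, then $u'$ is $\rho'$-good with probability at least $1-4\theta-C/(N\rho'^2)$.
\end{prop}

\begin{proof}
Given the pairing and all $(x_t,y_t)$, different pairs are independent. A pair inside one block contributes $0$ to $\langle u',r\rangle$. For a pair $(i,j)$ in $G_\pm$ that meets both blocks, the signs $r_iv_t$ are independent with means $\xi_t^\pm$. Its contribution $2r_iu_i'$ therefore has mean $2M^\pm$. If $J_\pm$ is the number of such pairs, then $\ov(u')$ has conditional variance $O(1/N)$ and conditional mean
$$\frac2N(J_+M^++J_-M^-)+O(1/N).$$
A given pair meets both blocks with probability $\frac12(1-\ov(u)^2)+O(1/N)$. For two different pairs these events have covariance $O(1/N)$, by comparison with sampling with replacement. Hence $J_\pm-\frac N8(1-\ov(u)^2)$ has second moment $O(N)$. As $|M^\pm|\le1$, this proves \eqref{voteid}.

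The function $M_k$ is affine and nondecreasing in each argument. On the diagonal, $m_k(b):=M_k(b,\dots,b)$ satisfies $m_k(0)=0$ and
$$m_k'(b)=k\,2^{1-k}\binom{k-1}{(k-1)/2}(1-b^2)^{(k-1)/2}.$$
So $m_k$ is concave on $[0,1]$, and $m_k(b)$ is at least a constant times $\min(1,\sqrt k\,b)$.

We may assume $\theta\le1$. Put $\tilde\xi_t:=\min(\xi^\pm_t,b)$ and $\tilde M:=M_k(\tilde\xi_1,\dots,\tilde\xi_k)$. Then $\tilde M\le\min(M^\pm,m_k(b))$, and by independence and concavity
$$\E\tilde M=m_k(\E\tilde\xi_1)\ge m_k((1-\theta)b)\ge(1-\theta)m_k(b).$$
Markov's inequality for $m_k(b)-\tilde M$ gives $\P(M^\pm<m_k(b)/2)\le2\theta$. With probability at least $1-4\theta$, the first term in \eqref{voteid} thus lies in $[\frac7{64}m_k(b),\frac12]$. For small $c$ this interval is contained in $[2\rho',\frac12]$. Finally, $\P(|\zeta|>\rho')\le C/(N\rho'^2)$.
\end{proof}

In the last round we use the scores $T_i:=\sum_t\sigma_i^{(t)}$, in one of two ways.

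The \emph{approximate rule} sets $\hat r_i=+1$ if $T_i$ exceeds the average score of the set $G_\pm$ containing $i$, and $\hat r_i=-1$ otherwise.

The \emph{exact rule} sorts each of $G_+$ and $G_-$ by score and cuts it at the largest gap. Suppose that both gaps exceed $4\sqrt{k\log N}$ and that both cuts produce parts of unequal size. Then the rule declares the union of the larger part of $G_+$ and the smaller part of $G_-$ to be a block. Otherwise it abstains.

\begin{prop}\label{decision}
For any $u,\epsilon,k$, the exact rule returns a wrong partition with probability at most $2/N$. If $0<\ov(u)\le\frac34$ and the field has signal $b$ with defect $\theta$, then the following holds.
\begin{enumerate}
\item[(a)] For $kb^2>64\log N$ the exact rule returns $\{S,S^c\}$ with probability at least $1-4\theta-2/N$.
\item[(b)] The approximate rule satisfies $\P(\hat r_i\ne r_i)\le4\theta+e^{-kb^2/128}$ for all $i$.
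\end{enumerate}
\end{prop}

\begin{proof}
Condition on all $(x_t,y_t)$ and put $w:=2\sqrt{k\log N}$. By Hoeffding's inequality, with probability at least $1-2/N$ every score is within $w$ of its conditional mean. This mean only depends on $(u_i,r_i)$. On this event a gap larger than $2w$ can only separate $G_\pm\cap S$ from $G_\pm\cap S^c$. By \eqref{classes}, any answer given by the exact rule is then correct.

The two conditional means in $G_\pm$ differ by $\Gamma^\pm=2\sum_t\xi_t^\pm$. If $\Gamma^\pm<bk$, then $\sum_t(b-\xi_t^\pm)_+>bk/2$, and this has probability at most $2\theta$. Suppose from now on that $\Gamma^+,\Gamma^-\ge bk$. In (a) we have $bk>4w$, so both gaps are present. The parts have unequal sizes because $\ov(u)\ne0$.

In (b), each block makes up at least one eighth of $G_\pm$. So $r_i$ times the centered score of $i$ has conditional mean at least $bk/8$. It is a linear combination of independent spins whose squared coefficients sum to at most $k$, and Hoeffding's inequality gives the claim.
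\end{proof}

We turn to the limitations of an arbitrary strategy. Let $r$ have the uniform distribution $\pi$ on $\B$, and let $\pi_j$ be its conditional distribution given the private randomness and the first $j$ rounds. Denote relative entropy by $D(\cdot\|\cdot)$ and put
$$X_r(\sigma):=\frac{\langle r,\sigma\rangle^2}{2N},\qquad I_j:=\E D(\pi_j\|\pi),\qquad W_j:=\sum_t\E X_r(\sigma^{(t)}).$$
The last sum runs over all observations of the first $j$ rounds. Thus $I_j$ is the mutual information between $r$ and the data of these rounds, and $I_0=W_0=0$.

For a given field $h$ let $\nu_h(\sigma)\propto\exp(\frac\kappa{2N}\langle\mathbf 1,\sigma\rangle^2+\langle h,\sigma\rangle)$. This probability measure does not depend on $r$, and
\begin{equation}\label{tilt}
\mu_{r,h}=e^{\eta X_r-\psi_r(\eta)}\,\nu_h,\qquad\mbox{where}\quad\psi_r(\lambda):=\log\int e^{\lambda X_r}d\nu_h .
\end{equation}
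The function $\psi_r$ is convex, and it is nonnegative for $\lambda\ge0$.

\begin{prop}\label{info}
Every strategy satisfies $I_j-I_{j-1}\le\eta\,(W_j-W_{j-1})$. If $n\le N^2$ and $\P(\hat r=\pm r)\ge\frac12$, then $W_R\ge cN\log N$ with $c=c(\eta)$.
\end{prop}

\begin{proof}
The increment $I_j-I_{j-1}$ is the conditional mutual information between $r$ and the observations of round $j$. It is at most the expected relative entropy of their law with respect to any measure that depends only on the past. We take the product of the $\nu_h$. By \eqref{tilt}, $D(\mu_{r,h}\|\nu_h)\le\eta\int X_r\,d\mu_{r,h}$, and the first claim follows.

For the second claim we use a Fano-type argument. Obtain $r'$ from $r$ by exchanging a uniform site of $S$ with a uniform site of $S^c$. Then $U:=\eta(X_{r'}-X_r)$ satisfies $|U|\le4\eta(|\langle r,\sigma\rangle|+2)/N\le 8\eta$. With expectations under $\mu_{r,h}$,
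$$D(\mu_{r,h}\|\mu_{r',h})=\log\E e^U-\E U\le\E(e^U-1-U)\le C\Big(\frac{\E X_r}N+\frac1{N^2}\Big).$$
Now compare two laws of $(r,r',\mbox{data})$. In the first the data are generated with $r$, in the second with $r'$. By the chain rule, the relative entropy of the first with respect to the second is at most $C(W_R/N+1)$.

The event $\{\hat r=\pm r\}$ has probability at least $\frac12$ under the first law. Under the second it has probability at most $4/N^2$, because given $r'$ and the data, the partition defined by $r$ is uniform among $N^2/4$ different ones. Hence the relative entropy is at least $\frac12\log(N^2/4)-\log2$.
\end{proof}

\section{Two theorems on the response to a field}

Section 2 leaves us with two tasks. We need a lower bound on the signal of a good field, and an upper bound on $\E X_r$ for every field. Both involve the even convex function
$$\phi(y):=\frac{y^2}2-\log\cosh y,$$
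which satisfies $\phi(y)\ge c_0\min(y^2,y^4)$ for some $c_0\in(0,\frac12)$.

For $0<\rho\le\frac34$ we choose the strength of the field in one of two ways.
\begin{enumerate}
\item[(I)] The parameters $\alpha,\beta$ are fixed, and $\epsilon(\rho):=1$. Constants may depend on $\alpha$ and $\beta$.
\item[(II)] We have $\kappa\le1$ and $\eta=1-\tau$ with $0\le\tau\le\frac14$, and $\epsilon(\rho):=\sqrt{\tau+\rho}$. Constants are absolute.
\end{enumerate}
In both settings put $s(\rho):=\rho/\epsilon(\rho)$. Note that $\rho\le\epsilon^2\le1$ and $s\le\epsilon$.

\begin{theorem}\label{response}
In either setting there are constants $c_1\in(0,1)$ and $C$ such that, for every $\rho$-good $u$, the field $\epsilon(\rho)u$ has signal $c_1s(\rho)$ with defect $C/(N\rho^2)$.
\end{theorem}

\begin{proof}
We first show that for $\kappa\le1$, every $u\in\B$ and every $\epsilon\in[0,1]$,
\begin{equation}\label{xtail}
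\P(|x|>a)\le\frac{1}{c_0Na^4},\qquad0<a\le1.
\end{equation}
We may assume $\kappa>0$. By \eqref{classes}, the multiset of the numbers $z_i:=yr_i+\epsilon u_i$ is symmetric about $0$. Therefore
$$\frac1N\sum_i\tanh(x+z_i)=\frac1N\sum_i\frac{\sinh2x}{\cosh2x+\cosh2z_i},$$
which lies between $0$ and $\tanh x$. Hence $x\,\partial_x\Phi\ge x\phi'(x)\ge\phi(x)$. Integration by parts gives $N\E[x\,\partial_x\Phi]=1$. So $\E\phi(x)\le1/N$, and \eqref{xtail} follows.

Now let $\epsilon=\epsilon(\rho)$ and $s=s(\rho)$. We have to show that
\begin{equation}\label{goal}
\E(c_1s-\xi^\pm)_+\le\frac{Cs}{N\rho^2}=\frac C{N\rho\epsilon}.
\end{equation}
Let $A:=\beta+1$ in setting (I) and $A:=2$ in setting (II). By the definition of $x$ and $y$, the event $E:=\{|x|,|y|\le A\}$ has probability at least $1-Ce^{-cN}$. Its complement can thus be neglected in \eqref{goal}. On $E$ the variable $\xi^\pm$ has the sign of $y$, and
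\begin{equation}\label{xiy}
2\gamma|y|\le|\xi^\pm|\le|y|,\qquad\gamma:=\tfrac12\cosh^{-2}(2A+1).
\end{equation}

Fix $|x|\le A$ and split $-\Phi(x,\cdot)=f+g$ into its even part $f$ and its odd part $g$. By \eqref{classes} and \eqref{Phi},
\begin{align}
f''(y)&=1-\frac1\eta-\frac14\sum_{a,a'=\pm1}\tanh^2(x+a\epsilon+a'y),\label{even}\\
g'(y)&=\frac{\ov(u)}4\sum_{a'=\pm1}\big(\tanh(x+a'y+\epsilon)-\tanh(x+a'y-\epsilon)\big).\nonumber
\end{align}
In particular $g'\ge2\gamma\rho\epsilon$ on $[-A,A]$. The conditional density of $y$ therefore satisfies
\begin{equation}\label{reflect}
p(-y\,|\,x)\le e^{-4\gamma N\rho\epsilon y}\,p(y\,|\,x),\qquad0\le y\le A .
\end{equation}
This bounds the negative part of $y$:
\begin{equation}\label{negpart}
\E[y_-\mathbf 1_E]\le\sup_{y\ge0}\,ye^{-4\gamma N\rho\epsilon y}\le\frac C{N\rho\epsilon}.
\end{equation}

Next we show that $y$ is rarely small. Let $|x|\le A$ in setting (I) and $|x|\le\epsilon$ in setting (II). By \eqref{xtail}, the latter restriction costs a probability of at most $C/(N\epsilon^4)\le C/(N\rho^2)$. In both settings \eqref{even} gives $|f''|\le C\epsilon^2$ on $[-\epsilon,\epsilon]$.

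Put $y_*:=c_*s$ with a small constant $c_*\le\frac13$. Since $f'(0)=0$ and $\epsilon^2s=\rho\epsilon$, we get $|f'|\le\gamma\rho\epsilon$ on $[-3y_*,3y_*]$. Hence $(f+g)'\ge\gamma\rho\epsilon$ on this interval. A shift by $2y_*$ shows that
$$\P(|y|\le y_*\,|\,x)\le e^{-2\gamma N\rho\epsilon y_*}=e^{-2\gamma c_*N\rho^2}.$$
By \eqref{reflect}, the same bound holds for $\P(-A\le y\le-y_*\,|\,x)$. Altogether,
\begin{equation}\label{small}
\P(E\cap\{y<y_*\})\le\frac C{N\rho^2}.
\end{equation}

Finally set $c_1:=2\gamma c_*$. By \eqref{xiy}, on $E$ we have
$$(c_1s-\xi^\pm)_+\le c_1s\,\mathbf 1_{\{y<y_*\}}+y_-.$$
So \eqref{goal} follows from \eqref{negpart} and \eqref{small}.
\end{proof}

The next theorem says that no field does essentially better. In it, $P$ describes the observer's knowledge of $r$.

\begin{theorem}\label{limit}
Let $h\in\R^N$ and $\chi(r):=\int X_r\,d\mu_{r,h}$. Let $P$ be a probability measure on $\B$ and $D:=D(P\|\pi)$.
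\begin{enumerate}
\item[(a)] If $\alpha>0$ or $|\alpha|+\beta<2$, then $\E_P\chi\le C(1+D)$ with $C=C(\alpha,\beta)$.
\item[(b)] If $\eta=1-\tau\le1$, then for all $0<v\le c_0$,
$$\E_P\chi\le C\,\frac{D+\log N+Nv^2}{\tau+v}.$$
\item[(c)] If $\eta=1$, then $\E_\pi\chi\le C\sqrt N$.
\end{enumerate}
The constants in (b) and (c) are absolute.
\end{theorem}

\begin{proof}
By \eqref{tilt} and convexity, for $\lambda>\eta$,
\begin{equation}\label{convex}
\chi(r)=\psi_r'(\eta)\le\frac{\psi_r(\lambda)-\psi_r(\eta)}{\lambda-\eta}\le\frac{\psi_r(\lambda)}{\lambda-\eta}.
\end{equation}
We will combine this with the entropy inequality
\begin{equation}\label{entropy}
\E_PF\le D+\log\E_\pi e^{F},\qquad F:\B\to\R,
\end{equation}
and with the Gaussian identity
\begin{equation}\label{gauss}
e^{\lambda X_r(\sigma)}=\sqrt{\frac N{2\pi\lambda}}\int e^{-\frac{Ny^2}{2\lambda}+y\langle r,\sigma\rangle}\,dy .
\end{equation}

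We also need to remove the constraint that $r$ is balanced. Let $\zeta_1,\dots,\zeta_m$ be independent signs with mean $p\in[0,\frac12]$, where $m(1-p)/2$ is an integer, and let $y_i\in\{-y,y\}$. We claim that
\begin{equation}\label{condition}
\E\Big[e^{\sum_iy_i\zeta_i}\,\Big|\,\sum_i\zeta_i=mp\Big]\le Ce^{|y|}\,\E e^{\sum_iy_i\zeta_i}.
\end{equation}
The quotient of the two expectations equals $\tilde\P(\sum\zeta_i=mp)/\P(\sum\zeta_i=mp)$, where $\tilde\P$ is the law tilted by $e^{\sum y_i\zeta_i}$. The denominator is at least $c/\sqrt m$ by Stirling's formula. Under $\tilde\P$ the Bernoulli variables $(1+\zeta_i)/2$ are independent, with total variance $V\ge\frac3{16}me^{-2|y|}$. By Fourier inversion the numerator is at most $\frac1{2\pi}\int_{-\pi}^\pi e^{-V(1-\cos t)}dt\le V^{-1/2}$. This proves \eqref{condition}.

For $p=0$ and $m=N$, \eqref{gauss} and \eqref{condition} give, for every $\sigma$,
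\begin{equation}\label{annealed}
\E_\pi e^{\lambda X_r(\sigma)}\le C\sqrt{\frac N\lambda}\int\exp\Big(|y|-\frac N2\Big(\frac1\lambda-1\Big)y^2-N\phi(y)\Big)dy .
\end{equation}
Integrating with respect to $\nu_h$, we get the same bound for $\E_\pi e^{\psi_r(\lambda)}$.

\smallskip
\emph{Proof of (a).} Here $\eta<1$ or $\eta<\kappa$. If $\eta<1$, fix $\lambda\in(\eta,1)$. The right hand side of \eqref{annealed} is then bounded in $N$, and \eqref{convex} and \eqref{entropy} give the claim.

If $\eta<\kappa$, fix $\lambda\in(\eta,\kappa)$ and put $\gamma:=\frac1\lambda-\frac1\kappa>0$. Let $F(x):=-\frac{Nx^2}{2\kappa}+\sum_i\ell(h_i+x)$. Linearizing both squares we find
$$e^{\psi_r(\lambda)}=\sqrt{\frac N{2\pi\lambda}}\ \frac{\iint e^{F_r(x,y)}\,dx\,dy}{\int e^{F(x)}\,dx},$$
where
\begin{align*}
F_r(x,y)&:=-\frac{Nx^2}{2\kappa}-\frac{Ny^2}{2\lambda}+\sum_i\ell(h_i+x+r_iy)\\
&=\frac{F(x+y)+F(x-y)}2-\frac{\gamma Ny^2}2+\frac12\int_{x-y}^{x+y}\sum_ir_i\tanh(h_i+a)\,da .
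\end{align*}
Number the sites so that $h_1\le\dots\le h_N$, and let $\Lambda:=\max_k|r_1+\dots+r_k|$. Summation by parts shows that $|\sum_ir_i\tanh(h_i+a)|\le2\Lambda$ for all $a$. The Cauchy--Schwarz inequality in $x$ now yields
$$e^{\psi_r(\lambda)}\le\sqrt{\frac N{2\pi\lambda}}\int e^{-\gamma Ny^2/2+2\Lambda|y|}\,dy\le\frac2{\sqrt{\lambda\gamma}}\,e^{2\Lambda^2/(\gamma N)}.$$
By the reflection principle,
$$\pi(\Lambda\ge k)\le2\binom N{N/2+k}\Big/\binom N{N/2}\le2e^{-k^2/N}.$$
So $\E_\pi e^{\Lambda^2/(2N)}\le C$, and \eqref{entropy} gives $\E_P\Lambda^2/(2N)\le D+C$. The claim follows from \eqref{convex}.

This second case is the only place where the lower bounds use the form of $\nu_h$. It is not needed when $|\alpha|+\beta\le2$, which justifies Remark \ref{general}.

\smallskip
\emph{Proof of (b).} Take $\lambda:=1/(1-v)$, so that $\lambda-\eta\ge\tau+v$. Since $v\le c_0$, we have $vy^2-\phi(y)\le v^2/(4c_0)$ for all $y$. Moreover $\int e^{|y|-N\phi(y)/2}dy\le C$. Hence the right hand side of \eqref{annealed} is at most $C\sqrt Ne^{CNv^2}$. Now apply \eqref{convex} and \eqref{entropy}.

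\smallskip
\emph{Proof of (c).} Part (b) would lose a factor $\sqrt{\log N}$. To avoid this, we show that adding noise to $r$ compensates for a small increase of $\lambda$.

Choose $p\in[\frac13,\frac12]$ such that $N(1-p)/4$ is an integer. Obtain $r'\in\B$ from $r$ by flipping this many uniformly chosen coordinates in each block. For fixed $r$ and $\sigma$ we apply \eqref{condition} to each block and get
\begin{align*}
\E e^{y\langle r',\sigma\rangle}&\le Ce^{2|y|}\prod_i(\cosh y+p\,r_i\sigma_i\sinh y)\\
&=Ce^{2|y|}\Big(\frac{\cosh y}{\cosh z}\Big)^Ne^{z\langle r,\sigma\rangle},
\end{align*}
where $z=z(y)$ is defined by $\tanh z=p\tanh y$. By concavity of $\tanh$ on $[0,\infty)$ we have $|z|\le|y|/2$, and so $\phi(z)\le\phi(y)/2$. Also $z'(y)\ge\frac13e^{-2|y|}$. With $1/\lambda:=1-N^{-1/2}$, the identity \eqref{gauss} therefore gives
$$\E e^{\lambda X_{r'}(\sigma)}\le C\sqrt N\int e^{4|y|+\frac12\sqrt Ny^2-\frac12N\phi(y)}\ e^{-\frac12Nz^2+z\langle r,\sigma\rangle}\,z'(y)\,dy .$$
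The first exponential is bounded uniformly in $y$ and in large $N$, because $\phi(y)\ge c_0\min(y^2,y^4)$. Changing variables to $z$ and using \eqref{gauss} again, we arrive at
$$\E e^{\lambda X_{r'}(\sigma)}\le Ce^{X_r(\sigma)}\qquad\mbox{for all }r\mbox{ and }\sigma .$$

Integration with respect to $\nu_h$ and Jensen's inequality give $\E[\psi_{r'}(\lambda)\,|\,r]\le\psi_r(1)+C$. If $r$ has law $\pi$, then so does $r'$. Hence $\E_\pi[\psi_r(\lambda)-\psi_r(1)]\le C$. Since $\lambda-1\ge N^{-1/2}$, the first inequality in \eqref{convex} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{exact}}

We begin by combining Sections 2 and 3. By Proposition \ref{voting} and Theorem \ref{response}, in each of the settings (I) and (II) there is $c_2\in(0,\frac14]$ with the following property. Let $u$ be $\rho$-good, and vote with $k$ observations in the field $\epsilon(\rho)u$. Then
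\begin{equation}\label{step}
\P(u'\mbox{ is not }\rho'\mbox{-good})\le\frac C{N\rho^2}+\frac C{N\rho'^2}\qquad\mbox{for }\ 0<\rho'\le c_2\min\big(1,\sqrt k\,s(\rho)\big).
\end{equation}

In the other direction, let $\sigma$ be an observation from round $j$ of any strategy. Its field is determined by the past, so we may apply Theorem \ref{limit} with $P=\pi_{j-1}$ and take expectations. If $\alpha>0$ or $|\alpha|+\beta<2$, this gives $\E X_r(\sigma)\le C(1+I_{j-1})$. Since $I_{j-1}\le\eta W_{j-1}$ by Proposition \ref{info}, we obtain
\begin{equation}\label{geometric}
1+W_j\le(1+Cn_j)(1+W_{j-1}).
\end{equation}
For $\eta=1-\tau\le1$ put $a_j:=\sqrt{(I_j+\log N)/N}$. As $I_j\le N\log2$, we have $N^{-1/2}\le a_j\le1$. The choice $v=c_0a_{j-1}$ gives
\begin{equation}\label{root}
\E X_r(\sigma)\le\frac{CNa_{j-1}^2}{\tau+a_{j-1}} .
\end{equation}

\begin{proof}[Proof of the lower bound]
Consider a strategy that succeeds with probability at least $\frac12$. We may assume $n\le N^2$, so that $W_R\ge cN\log N$ by Proposition \ref{info}. Since $X_r\le N/2$, this implies $n\ge c\log N$ in all cases and settles (c).

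In case (a), \eqref{geometric} and the inequality between arithmetic and geometric means give $cN\log N\le(1+Cn/R)^R$. For $R\le\log N$ we have $(cN\log N)^{1/R}\ge e$. Hence $n\ge cR(N\log N)^{1/R}$.

In case (b) we have $\eta=1$. Theorem \ref{limit}(c) gives $W_1\le Cn\sqrt N$. For $j\ge2$, \eqref{root} and $I_i\le W_i$ give
$$W_j\le Cn\sqrt{N(W_{j-1}+\log N)} .$$
Take $C\ge1$ and put $Y:=2Cn\sqrt N\ge\log N$. Induction shows that $W_j\le Y^{2-2^{1-j}}$. Since
$$\frac1{2-2^{1-R}}=\frac12+\frac1{2^{R+1}-2},$$
the bound $W_R\ge cN\log N$ implies $n\ge c\sqrt{\log N}\,(N\log N)^{1/(2^{R+1}-2)}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Case (c) is Theorem \ref{passive}(c). We use setting (I) in case (a), and setting (II) with $\tau=0$ in case (b).

We first describe one \emph{run}. Let $\rho_0:=KN^{-1/2}$ with a large constant $K\ge1$, and draw $u$ uniformly from $\B$. By the Central Limit Theorem for the hypergeometric distribution, $\sqrt N\ov(u)$ is asymptotically standard normal. So $u$ is $\rho_0$-good with probability at least some $p_K>0$. In round $j<R$ we update $u$ by voting with $k_j$ observations in the field $\epsilon(\rho_{j-1})u$. In round $R$ we apply the exact rule in the field $\epsilon(\rho_{R-1})u$, with
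$$k_R:=\Big\lceil\frac{65\log N}{c_1^2\,s(\rho_{R-1})^2}\Big\rceil$$
observations. We will choose $k_j$ and $\rho_j$, for $1\le j<R$, such that
\begin{equation}\label{schedule}
\rho_j\le c_2\min\big(1,\sqrt{k_j}\,s(\rho_{j-1})\big),\qquad\sum_{j=0}^{R-1}\frac1{N\rho_j^2}\le\frac2{K^2}+o(1),
\end{equation}
and such that $k_1+\dots+k_R\le C\Psi_R(N)$.

In case (a), $s(\rho)=\rho$. Put $q:=(N\log N)^{1/R}\ge e$. Let $k_j$ be the smallest odd integer that is at least $q/c_2^2$, and let $\rho_j:=\min(c_2,q^{j/2}\rho_0)$. Then \eqref{schedule} holds, and
$$k_R\le C\big(\log N+q^{1-R}N\log N\big)=C(\log N+q).$$
Since $Rq\ge R\log q\ge\log N$, the run uses at most $CRq$ observations.

In case (b), $s(\rho)=\sqrt\rho$. Put $q:=\sqrt{\log N}\,(N\log N)^{1/(2^{R+1}-2)}$, so that
\begin{equation}\label{qid}
q^{2-2^{1-R}}=N^{2^{-R}}\log N .
\end{equation}
Let $k_j$ be the smallest odd integer that is at least $2^{j-R}q$, and let $\rho_j:=c_2\min(1,\sqrt{k_j\rho_{j-1}})$. By induction $\rho_j\ge c_2^2N^{-1/4}$ for $j\ge1$, so \eqref{schedule} holds. If the minimum equals $1$ for some $j$, then $\rho_{R-1}\ge c_2^2$. Otherwise
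\begin{align*}
\log\rho_{R-1}&=2^{1-R}\log\rho_0+\sum_{j=1}^{R-1}2^{j-R}\log(c_2^2k_j)\\
&\ge-2^{-R}\log N+(1-2^{1-R})\log q-C,
\end{align*}
and \eqref{qid} gives $q\rho_{R-1}\ge c\log N$. Either way $k_R\le C(\log N+q)$. The earlier rounds use at most $q+2R$ observations.

Now apply \eqref{step} to the first $R-1$ rounds, and Proposition \ref{decision}(a) with Theorem \ref{response} to the last. By \eqref{schedule}, a run with a $\rho_0$-good start returns $\{S,S^c\}$ with probability at least $1-C/K^2-o(1)$. Fix $K$ so large that this is at least $\frac12$.

Perform $\lceil2p_K^{-1}\log(2/\delta)\rceil$ independent runs in parallel, and return the answer of any run that does not abstain. The probability that no run returns the true partition is at most $\delta/2$. By Proposition \ref{decision}, each run returns a wrong partition with probability at most $2/N$, whatever its start. For large $N$ the total error probability is thus at most $\delta$.
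\end{proof}

\section{Proof of Theorem \ref{partial}}

For the lower bounds we may regard every observation as a round of its own. Apply \eqref{entropy} with $P=\pi_n$ to the function $r\mapsto\frac12X_r(\hat r)$, and use \eqref{annealed} with $\lambda=\frac12$. This shows that $\E|\ov(\hat r)|\ge\omega$ requires
\begin{equation}\label{needinfo}
\frac{\omega^2N}4\le\frac N4\,\E\ov(\hat r)^2\le I_n+C .
\end{equation}

\begin{proof}[Proof of (a)]
By \eqref{geometric}, $I_n\le\eta W_n\le\eta(1+C)^n$. So \eqref{needinfo} forces $n\ge c\log N$. The upper bound is Theorem \ref{exact}(a) with $R=\lfloor\log N\rfloor$ and $\delta=\min(\frac12,1-\omega)$.
\end{proof}

Part (b) is the case $\tau=0$ of part (c), in which $L=\frac12\log N$. In (c) we have $L\to\infty$ and $L\le\frac12\log N$. We write $\bar\tau:=\tau+N^{-1/2}=e^{-L}$.

\begin{proof}[Proof of the lower bound in (c)]
Proposition \ref{info} and \eqref{root} give $a_t^2\le Ca_{t-1}^2/(\tau+a_{t-1})$. Moreover $\tau+a_{t-1}\ge\max(\bar\tau,a_{t-1})$. Hence $d_t:=-\log a_t$ satisfies
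\begin{equation}\label{down}
d_t\ge d_{t-1}-\tfrac12\min(L,d_{t-1})-B
\end{equation}
with an absolute constant $B>0$. The initial value is $d_0=\frac12(\log N-\log\log N)\ge L/2$.

By \eqref{down} we have $d_t\ge L/2$ for all $t$ up to
$$t_1:=\Big\lfloor\frac{2d_0-L}{L+2B}\Big\rfloor\ge\frac{\log N}L-C\Big(1+\frac{\log N}{L^2}\Big).$$
Here we used $(\log\log N)/L\le\sqrt{\log N}/L\le1+(\log N)/L^2$. The inequality \eqref{down} also gives $d_t+2B\ge\frac12(d_{t-1}+2B)$ for all $t$.

By \eqref{needinfo}, $d_n\le C(\omega)$. Since $L\to\infty$, this implies $n>t_1$ and
$$C(\omega)+2B\ge2^{-(n-t_1)}L/2 .$$
Thus $n\ge t_1+\log_2L-O(1)$.
\end{proof}

\begin{proof}[Proof of the upper bound in (c)]
We work in setting (II). Let $K\ge1$ be a constant, to be chosen later, and put $\rho_1:=KN^{-1/2}$.

The first observation is taken without a field. Draw $u$ uniformly from $\B$ and vote with $\epsilon=0$ and $k=1$. Then $\xi^+=\xi^-=:\xi$, and by \eqref{voteid}
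\begin{equation}\label{first}
\ov(u')=\tfrac12(1-\ov(u)^2)\,\xi+\zeta .
\end{equation}
By \eqref{xtail}, $|x|\le\bar\tau^{1/4}$ with probability $1-o(1)$. For such $x$ the function $\Phi(x,\cdot)$ is even, and by \eqref{even} its second derivative is bounded in absolute value by $6\bar\tau^{1/2}$ for $|y|\le\bar\tau^{1/4}$. So the conditional density of $y$ varies by a factor of at most $e^6$ on the smaller interval $|y|\le N^{-1/2}\bar\tau^{-1/4}$. As $\bar\tau\to0$, it follows that $\sqrt N|y|\to\infty$ in probability.

By \eqref{xiy} and \eqref{first}, and since $\ov(u)\to0$ in probability, we get $\rho_1\le|\ov(u')|\le\frac34$ with probability $1-o(1)$. The vectors $r$ and $-r$ define the same measures. Conditionally on $u'$ we may therefore choose the sign of $r$ so that $u'$ is $\rho_1$-good.

From now on we vote with one observation at a time, following the deterministic sequence
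$$\rho_{t+1}:=c_2\,s(\rho_t)=\frac{c_2\,\rho_t}{\sqrt{\tau+\rho_t}} .$$
We stop at the first index $t^*$ with $\rho_{t^*}\ge\rho_\infty:=c_2^2/8$. For large $N$ we have $\tau\le\rho_\infty$, and so $\rho_{t+1}\ge2\rho_t$ for $t<t^*$. By \eqref{step}, the vector obtained after $t^*$ observations is $\rho_\infty$-good with probability at least $1-C/K^2-o(1)$.

We then apply the approximate rule with $k$ observations and field strength $\epsilon(\rho_\infty)$. By Proposition \ref{decision}(b) and Theorem \ref{response},
$$\E|\ov(\hat r)|\ge1-C/K^2-2e^{-ck}-o(1).$$
This exceeds $\omega$ for suitable $K$ and $k$ that depend only on $\omega$.

It remains to bound $t^*$. Since $\tau+\rho_t\le2\max(\bar\tau,\rho_t)$, the decreasing sequence $d_t:=-\log\rho_t$ satisfies $d_1\le\frac12\log N$ and
$$d_{t+1}\le d_t-\tfrac12\min(L,d_t)+B$$
with an absolute constant $B$. After at most $1+(\log N)/(L-2B)$ steps we have $d_t\le L$. From then on $d_{t+1}-2B\le\frac12(d_t-2B)$, so $d_t\le2B+1$ after at most $\lceil\log_2L\rceil$ further steps. Since $\rho_t$ at least doubles in each step, a bounded number of additional steps reaches $\rho_\infty$. Altogether
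$$t^*+k\le\frac{\log N}L+\log_2L+O\Big(1+\frac{\log N}{L^2}\Big),$$
which is the assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMPT} M.~Ballesteros, R.~H. Mena, J.~L. P\'erez and G.~Toth. Detection of an arbitrary number of communities in a block spin Ising model. arXiv:2311.18112.

\bibitem{BMOT} S.~Basu, M.~Mukherjee, L.~Oettershagen and S.~Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

\bibitem{BRS} Q.~Berthet, P.~Rigollet and P.~Srivastava. Exact recovery in the Ising blockmodel. \emph{Ann. Statist.} 47 (2019), 1805--1834.

\bibitem{DLVM} A.~Dutt, A.~Y. Lokhov, M.~Vuffray and S.~Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. arXiv:2104.00995.

\bibitem{GEAO} A.~Gadde, E.~En Gad, S.~Avestimehr and A.~Ortega. Active learning for community detection in stochastic block models. arXiv:1605.02372.

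\bibitem{GC} I.~Gallo and P.~Contucci. Bipartite mean field spin systems. Existence and solution. \emph{Math. Phys. Electron. J.} 14 (2008).

\bibitem{HP} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{IPW} P.~Indyk, E.~Price and D.~P. Woodruff. On the power of adaptivity in sparse recovery. In \emph{Proceedings of FOCS}, 2011.

\bibitem{JST} J.~Jiang, D.~A. Sivak and M.~Thomson. Active learning of spin network models. arXiv:1903.10474.

\bibitem{KW} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

\bibitem{KLSS} H.~Kn\"opfel, M.~L\"owe, K.~Schubert and A.~Sinulis. Fluctuation results for general block spin Ising models. arXiv:1902.02080.

\bibitem{LS} M.~L\"owe and K.~Schubert. Exact recovery in block spin Ising models at the critical line. \emph{Electron. J. Stat.} 14 (2020), 1796--1815.

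\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Ann. Statist.} 44 (2016), 660--681.

\bibitem{PW} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{Proceedings of SODA}, 2013.

\bibitem{RHJR} N.~Rajaraman, Y.~Han, J.~Jiao and K.~Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Proceedings of STOC}, 2018.

\end{thebibliography}

\end{document}
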